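# LEARNING A MISSING CLASS THROUGH SELF-TRAINED INTERMEDIATE DISTRIBUTIONS: THEORY AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance weighting corrects label shift at a price that grows with the largest class weight, and it fails when a target class is absent from the source. We show that self-training removes this price in polynomial time for $K$ linearly separable classes in $\mathbb R^d$. From $N$ labeled source and $N$ unlabeled target samples, our algorithm reaches target error $\tilde O(W\sqrt{K^3d/N})$, where $W$ bounds all class weights except the largest. The features have an arbitrary distribution, no margin is assumed, the target proportions are unknown, and the largest weight may be infinite. If the other weights are known, $K^3$ improves to $K$, which matches our statistical query lower bound for bounded $W$. The main tool is a telescoping chain of pseudo labels that applies to any model. It answers $M$ adaptive queries about hidden target labels at the non-adaptive rate $\sqrt{\log M/N}$, up to $W$ and powers of $\log N$.

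## 1 INTRODUCTION

Under label shift, the class proportions change between training and deployment while each class keeps its feature distribution. The hardest case arises when a class that matters in the target is barely present in the source, as with a disease at the start of an outbreak. Reweighting methods such as BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019) then rely on a handful of heavily weighted points, and their bounds diverge with the largest weight.

ALS (Anonymous) proposes training on an intermediate distribution that mixes the source with pseudo-labeled target points. Its bound contains the error of the initial reweighted classifier, so it is informative only when reweighting already works. This leaves open whether an efficient self-training procedure can succeed where reweighting fails, and how many samples it needs.

We answer this question for multiclass linear classifiers. Two obstacles stand in the way of a sample size linear in $d$. First, margin-free learners rescale the data over many rounds. Fresh samples for $d$ rounds cost order $d^2$, while reused samples can be overfitted. Second, with three or more classes, a classifier trained on the source sends about $d$ points to the wrong class. These points act as adversarial noise when the missing class is learned, so algorithms for random label noise do not apply.

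We overcome the first obstacle with a chain of signed intermediate distributions, each of which corrects the overfitting of the previous one. For the second, we measure estimation errors on clean source points and select confident points through rules with short descriptions.

**Contribution.** (1) A polynomial-time, distribution-free learner for $K$ linear classes, one of which may be missing, with sample size nearly linear in $d$ (Proposition 6, the main result). (2) A pseudo-labeling scheme that makes adaptive reuse of source labels free up to logarithms, for any model (Propositions 1 and 2). (3) A statistical query lower bound of order $Kd/\varepsilon^2$, up to logarithms (Proposition 7).

## 2 PROBLEM SETTING

**Label Shift.** Let $X\in\mathbb R^d$ and $Y\in\{1,\dots,K\}$, with $K\ge2$. The source $P$ and the target $Q$ satisfy $p(X|Y)=q(X|Y)$, and $w_k=q(k)/p(k)$. We are given $W\ge1$ such that $w_k\le W$ for $k<K$. Class $K$ is unrestricted, and $p(K)=0$ is allowed.

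**Intermediate Distribution.** We form a pool of $N\ge4$ points. Each slot tosses a fair coin and takes either a new source sample or a new target sample. The pairs $(X_i,Y_i)$ are then i.i.d. from $T=(P+Q)/2$, with target labels hidden. Given all these pairs, the coins are independent, and a point of class $k<K$ is a source point with probability $1/(1+w_k)$.

Put $L=\lceil\log_2N\rceil$ and assign each point independently and uniformly to one of the groups $G_0,\dots,G_L$. The *anchors* are the source points of $G_0$ with label below $K$. The *held-out set* $D$ consists of the target points of $G_L$.

**Definition 1** *(Blind Learner). A learner is blind if it uses only the features $X_1,\dots,X_N$, the anchors and their labels, its own random bits, and the replies to its queries.*

Thus the groups, coins and labels of the other points reach the learner only through the replies.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $C$ for universal constants. Polynomial time means polynomially many arithmetic operations and calls to standard routines for linear and convex quadratic programming, eigenvectors and frame scaling.

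## 3 PROPOSED APPROACH

The approach has three parts. (1) Build pseudo labels that stay accurate under adaptive use. (2) Separate one source class from the missing class. (3) Assemble the target classifier. All proofs are in the appendix.

### 3.1 TELESCOPING PSEUDO LABELS

Give each point a *record* $v_i$. This is a vector with $\|v_i\|\le1$, determined by the point's coin and, for a source point, its label. Let $V_l$ be the matrix with rows $v_i$ for $i\in G_l$ and zero rows elsewhere. Put $\Delta_1=V_1$ and $\Delta_l=V_l-V_{l-1}$ for $l\ge2$. A query is a matrix $\phi$ of the same shape. For at most $M$ queries and $\delta\in(0,1)$, set

$$a=\sqrt{8\log(12ML/\delta)},\qquad \eta=La.$$

Start with $s_1=\dots=s_{L-1}=0$. On receiving $\phi$, do the following for each $l<L$:

$$\text{while }|\langle\Delta_l-s_l,\phi\rangle|>a\|\phi\|:\qquad s_l\leftarrow s_l+a\,\mathrm{sign}\langle\Delta_l-s_l,\phi\rangle\,\frac{\phi}{\|\phi\|}.\tag{1}$$

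Then reply with $s=s_1+\dots+s_{L-1}$. The $l$-th partial sum imitates group $l$ on the current query. The records of $G_L$ are never read.

**Proposition 1** *Rule (1) makes at most $LN/a^2$ updates in total. For every blind learner, with probability at least $1-\delta$, every query and its reply satisfy*

$$|\langle s-V_L,\phi\rangle|\le\eta\|\phi\|.$$

A learner may overfit $G_1$. To learn anything about $G_2$, however, it must trigger updates, and each update uses up more overfitting than it reveals. The number of updates therefore halves at every level.

When $w_1,\dots,w_{K-1}$ are known, we use the signed labels of positive-unlabeled learning (du Plessis et al., 2014). Let $\hat y_i=e_K$ for a target point, $\hat y_i=w_k(e_k-e_K)$ for a source point of class $k<K$, and $\hat y_i=0$ otherwise. Take $v_i=\hat y_i/(\sqrt2W)$ and call $\hat Y=\sqrt2Ws$ the pseudo labels.

**Proposition 2** *For arbitrary class conditional distributions and every blind learner, with probability at least $1-2\delta$, every query $\phi\in\mathbb R^{N\times K}$ satisfies*

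$$\Big|\langle\hat Y,\phi\rangle-\sum_{i\in D}\phi_{i,Y_i}\Big|\le2W\eta\|\phi\|.$$

The set $D$ has about $N/(2L+2)$ points. For queries with rows of norm at most one, averages over its true labels are thus obtained with error $O\big(W\log^2N\sqrt{\log(ML/\delta)/N}\big)$. The queries may be, for example, bounded losses or gradient coordinates of any model during training.

### 3.2 ALIGNMENT WITH ONE SOURCE CLASS

Consider $r\le N$ nonzero points $x_i$ and a known set $A$ of anchors among them. Let $f,c_1,\dots,c_J$ be the indicator vectors of disjoint unknown sets, and put $c=\sum_lc_l$. Here $f$ marks the missing class and the $c_l$ mark stray points of other classes. We assume the following.

* Some $\theta$ has $\langle\theta,x_i\rangle>0$ on $A$ and $\langle\theta,x_i\rangle\le0$ wherever $f_i=1$.
* A number $\Gamma\ge\max\{\eta\sqrt{dr},\|c\|_1\}$ is given.
* For some fixed unknown $\omega_l\in[0,W]$, an oracle answers every $\phi\in\mathbb R^r$ with numbers satisfying

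$$\Big|\alpha_0(\phi)-\Big\langle f+\sum_l\omega_lc_l,\phi\Big\rangle\Big|\le3W\eta\|\phi\|,\qquad|\alpha_l(\phi)-\langle c_l,\phi\rangle|\le\eta\|\phi\|\quad(1\le l\le J).\tag{2}$$

We seek a set that contains $A$, has few points of the missing class, and has a short description.

**Rescaling.** We use the transform of Forster (2002), in the deterministic polynomial-time form of Dadush & Ramachandran (2024). Given $n$ nonzero vectors of rank $k$, it returns either positive scalings that make all leverage scores at most $2k/n$, or a subset whose ratio of size to rank exceeds $n/k$.

Apply it to a nonempty index set $S$, recursing on the subset when necessary. This gives scalars $\lambda_i\ge0$, not all zero and vanishing outside $S$. Let $\Pi$ be the orthogonal projector onto $\mathcal V_S=\{(\lambda_i\langle\theta',x_i\rangle)_i:\theta'\in\mathbb R^d\}$. Then

$$\Pi_{ii}\le\tau:=\min\{1,2d/|S|\}.$$

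The projector depends only on the points and on $S$. Below, a *word* is a symbol from an alphabet of size $O(N)$.

**Proposition 3** *Given $z\in\mathcal V_S$ and $0<t\le\|z\|_\infty$, one can find in polynomial time a set $B$ with $\{z\ge t\}\subseteq B\subseteq\{z\ge t/2\}$. It can be decoded from $\Pi$ and at most*

$$C\min\{r,\ \sqrt\tau\|z\|_1/t,\ \tau\|z\|^2/t^2\}$$

*words.*

**Proposition 4** *Let $\kappa>0$ and $\rho\ge\eta\sqrt\tau/\kappa$. With at most $5r^3$ oracle calls and polynomial time, one can find a nonzero $z\in\mathcal V_S$ and a type whose condition it satisfies:*

* *light: $\sum_Az_i^2\le\kappa\|z\|^2$;*
* *mixed: $\langle c,|z|\rangle\ge\rho\sum_A|z_i|$;*
* *pure: $z\ge0$ on $A$ and $\langle f,z_+\rangle\le9(J+1)W\rho\sum_Az_i$.*

**The procedure COVER.** Start with $H=\emptyset$ and make $\lceil\log_2(6r)\rceil$ passes. A pass sets $\mu=|A\setminus H|$, stops if $\mu=0$, and lets $S$ be the complement of $H$. It then repeats the following round until $S$ is empty.

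1. Apply Proposition 4 with $\kappa=\mu/(32\sqrt{r|S|})$ and $\rho=46\Gamma/\mu$. Rescale so that $\|z\|_\infty=1$.
2. Draw $t\in(0,1]$, with $t^2$ uniform if $z$ is light and $t$ uniform otherwise.
3. Obtain $B^+$ and $B^-$ by applying Proposition 3 to $z$ and $-z$. Remove both from $S$. If $z$ is pure, add $B^+$ to $H$.

**Proposition 5** *COVER runs in polynomial time. For any adaptive oracle satisfying (2), with probability at least $1/2$ the following all hold:*

1. *$A\subseteq H$;*
2. *$\langle f,1_H\rangle\le C(J+1)W\Gamma\log N$;*
3. *the run yields a code of at most $C_0\sqrt{dr}\log^2N$ words from which $H$ can be decoded using the $r$ points alone. Here $C_0$ is universal.*

### 3.3 THE TRAINING OF THE TARGET CLASSIFIER

Run (1) with $\delta=1/N$, using the record $e_0$ for a target point and $e_k$ for a source point of class $k$. For $\phi\in\mathbb R^N$, let $\beta_k(\phi)$ be the estimate obtained by querying the matrix with $\phi$ in column $k$ and zeros elsewhere. The following learner is blind.

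1. Find the minimum-norm $(\theta'_1,\dots,\theta'_{K-1})$ with $\langle\theta'_{Y_i}-\theta'_k,X_i\rangle\ge1$ for all anchors $i$ and all $k<K$, $k\ne Y_i$. Let $g$ be its argmax classifier, with ties broken by index, and put $R_j=\{i:g(X_i)=j\}$.
2. For each nonempty $R_j$ and each multiple $\hat w$ of $1/N$ in $[0,W]$, run COVER on $R_j$ a total of $\lceil\log_2(KN)\rceil$ times. Use $\alpha_0=\beta_0-\hat w\beta_j$. The remaining answers are $\beta_l$ for $l\in\{1,\dots,K-1\}\setminus\{j\}$.
3. Discard runs that meet an infeasible program, exceed the call limit of Proposition 4, or violate item 1 or 3 of Proposition 5. Among the others, let $H_j$ minimize $\beta_0(1_H)$. If none remains, take $H_j=R_j$.
4. Predict $j$ on $H_j$, and predict $K$ elsewhere.

To classify a new point, place it in a uniformly random slot as a target point of $G_L$ and run these steps. Call the resulting randomized classifier $\hat h$.

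**Proposition 6** *(Main Result). Suppose some $\theta_1,\dots,\theta_K$ satisfy $\langle\theta_Y-\theta_k,X\rangle>0$ for all $k\ne Y$, almost surely under $P$ and $Q$. The classifier $\hat h$ uses at most $N$ labeled source and $N$ unlabeled target samples, runs in time polynomial in $N,d,K,W$, and satisfies*

$$\mathbb E\,Q(\hat h(X)\ne Y)\le CW\sqrt{\frac{K^3d}{N}}\,\log^5N.$$

*If $w_1,\dots,w_{K-1}$ are given, a variant satisfies the same bound with $K$ in place of $K^3$.*

The bound involves no margin, bit length, confusion matrix or initial pseudo-label accuracy. It is also independent of $w_K$.

## 4 PERFORMANCE ANALYSIS

Only one class can be exempted, since two classes absent from the source could exchange names without changing the data. We next examine the rate.

The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) models estimates from $n$ samples. Given a $[0,1]$-valued function with mean $m$, it returns $m$ up to an error of $\max\{1/n,\sqrt{m(1-m)/n}\}$.

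**Proposition 7** *Let $\varepsilon=2^{-k}$ for an integer $k\ge1$, and let $u\ge2$ and $d\ge30uk$. There is a family of linearly separable problems in dimension $d+3$, with $W=1$, $p(K)=0$, known weights and a known target feature distribution, that has the following property. Suppose an algorithm accesses the source only through at most $e^u/4-1$ calls to $\mathrm{VSTAT}(n)$, where*

$$n\le\frac{(K-1)d}{60uk\varepsilon^2}.$$

*Then on some problem in the family, for some valid oracle, its target error is at least $\varepsilon/2$ with probability at least $3/4$.*

For polynomially many queries, $u$ is logarithmic. Hence, for bounded $W$, the sample size in Proposition 6 agrees with this bound up to logarithms in $d$ and $\varepsilon$, and also in $K$ when the weights are known. This is evidence of optimality among efficient algorithms, not a proof, because algorithms (ours included) may inspect individual source points.

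## 5 RELATED WORK

**Label shift** has nonparametric minimax rates due to Maity et al. (2022). Mixtures of source and target data are studied in ALS and by Fan et al. (2024). Garg et al. (2022) study a missing class under the name open set label shift and reduce it to positive-unlabeled problems. To our knowledge, no earlier polynomial-time, distribution-free learner for this problem has a sample size nearly linear in $d$.

**Positive-unlabeled learning** is the case $K=2$. Without computational limits, $\tilde O(d/\varepsilon)$ samples suffice (Liu et al., 2002; Mansouri & Ben-David, 2025), and our step 3 uses the selection criterion of Liu et al. Polynomial time follows from Denis (1998) and the noise-tolerant learner of Blum et al. (1998). Alternating Forster transforms with the removal of confident points is due to Diakonikolas, Kane & Tzamos (2021), following Hopkins et al. (2020).

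Sharp sample bounds for efficient learning of noisy halfspaces are known under a margin (Diakonikolas & Zarifis, 2024; Chandrasekaran et al., 2024). The latter paper notes the much larger polynomial needed by margin-free methods. Diakonikolas et al. (2026) treat positive and imperfect unlabeled data with a Gaussian reference distribution. A quadratic statistical query barrier in $1/\varepsilon$ was shown for random label noise by Diakonikolas et al. (2023).

**Adaptive data reuse** through differential privacy has error $M^{1/4}N^{-1/2}$, or $N^{-1/3}$ on a finite domain, up to logarithms (Bassily et al., 2016). Lyu & Talwar (2025) show that the cube root is necessary for mechanisms that are also accurate on their own sample, which ours need not be. The lower bound of Steinke & Ullman (2015) does not apply either, since Proposition 1 concerns points whose features are in the pool.

We take lazy updates from Hardt & Rothblum (2010) and Gupta et al. (2012), and transcript counting from Dwork et al. (2015) and Blum & Hardt (2015). Telescoping is familiar from multilevel Monte Carlo (Giles, 2008). The new step is to track differences of exchangeable groups, which makes the update counts contract.

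## 6 CONCLUSIONS

For linearly separable classes, unlabeled target data can replace all labels of one class, in polynomial time and with a sample size nearly linear in the dimension. The pseudo-labeling scheme behind this result needs no separability. Our results are theoretical: the classifier is not itself linear, and its running time is a large polynomial. It remains open to extend Proposition 6 to overlapping softmax classes, and to find the best dependence on $W$ and, for unknown weights, on $K$.

# A APPENDIX

## A.1 PROOFS OF THE PROPOSITIONS

### A.1.1 PROOF OF PROPOSITION 1

Fix the features, labels, coins, the group $G_0$ and the learner's random bits. Consider an auxiliary run that also applies (1) at level $L$ and replies with $s_1+\dots+s_L$. Let $k_l$ be its total number of updates at level $l$, and put $k_{L+1}=0$.

Each update decreases $\|\Delta_l-s_l\|^2$ by at least $2a^2-a^2=a^2$. The final $s_l$ therefore satisfies

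$$a^2k_l\le2\langle\Delta_l,s_l\rangle-\|s_l\|^2\le\|\Delta_l\|^2\le N.\tag{3}$$

The same argument bounds the number of updates in the actual run.

Fix $2\le l\le L$ and condition on all groups except $G_{l-1}$ and $G_l$. The split of their union is given by independent uniform signs $\sigma_i$, and on this union $\Delta_l$ has rows $\sigma_iv_i$. Since $\cosh x\le e^{x^2/2}$, every fixed matrix $y$ satisfies

$$\mathbb E\exp\big(\langle\Delta_l,y\rangle-\|y\|^2/2\big)\le1.\tag{4}$$

Only $\Delta_{l-1},\Delta_l,\Delta_{l+1}$ depend on $\sigma$. List the updates at these levels, recording the query number, level and sign of each. Two values of $\sigma$ with the same list produce the same run. Indeed, by induction they produce the same next query. The list then determines the updates at these three levels, and the conditioning determines all other updates. In particular, the list determines the final $s_l$.

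There are at most $(6M)^k$ lists of length $k$. By (4) and Markov's inequality, the matrix $y$ determined by a given list satisfies $2\langle\Delta_l,y\rangle-\|y\|^2\ge ka^2/4$ with probability at most $e^{-ka^2/8}$. Moreover,

$$\sum_{k\ge1}(6M)^ke^{-ka^2/8}=\sum_{k\ge1}\Big(\frac{\delta}{2L}\Big)^k\le\frac\delta L.$$

The empty list gives $k_l=0$. By (3) and a union bound over $l$, with probability at least $1-\delta$,

$$4k_l\le k_{l-1}+k_l+k_{l+1}\qquad(2\le l\le L).$$

Downward induction from $k_{L+1}=0$ gives $k_l\le k_{l-1}/2$. Hence $k_L\le2^{1-L}N/a^2<1$.

On this event $s_L$ is always zero, so the auxiliary and actual runs coincide. After each query, $|\langle\Delta_l-s_l,\phi\rangle|\le a\|\phi\|$ for all $l\le L$. Summing and using $\sum_l\Delta_l=V_L$ proves the claim. ∎

### A.1.2 PROOF OF PROPOSITION 2

For $i\in G_L$ with $Y_i<K$, let $\xi_i=1$ if $i$ is a target point and $\xi_i=-w_{Y_i}$ if it is a source point. Put $\xi_i=0$ for all other $i$.

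Condition on everything except the coins in $G_L$. The actual run does not read these coins, so all its queries are now fixed. The $\xi_i$ are independent and centered, and each has a range of length at most $2W$. By Hoeffding's inequality, each fixed $\psi\in\mathbb R^N$ satisfies

$$|\langle\xi,\psi\rangle|\le Wa\|\psi\|/\sqrt2\tag{5}$$

except with probability $2e^{-a^2/4}\le\delta/M$.

For a query $\phi$, take $\psi_i=\phi_{i,Y_i}-\phi_{i,K}$. Then $\|\psi\|\le\sqrt2\|\phi\|$, and the definition of $\hat y_i$ gives

$$\sum_{i\in D}\phi_{i,Y_i}-\sum_{i\in G_L}\langle\hat y_i,\phi_i\rangle=\langle\xi,\psi\rangle.$$

By Proposition 1, (5) and a union bound, all errors are at most $(\sqrt2\eta+a)W\|\phi\|\le2W\eta\|\phi\|$. ∎

### A.1.3 PROOF OF PROPOSITION 3

Let $h_j=\Pi e_j$. Then $\|h_j\|^2\le\tau$, and $\langle y,h_j\rangle=y_j$ for $y\in\mathcal V_S$. Thus $t\le\sqrt\tau\|z\|\le\sqrt\tau\|z\|_1$, so all three terms in the minimum are at least one.

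A code consists of a signed list of columns $h_j$, the cardinality of a superlevel set of their sum, and a list of points whose membership is to be flipped. If $\tilde z$ is a positive multiple of the sum, then $\{\tilde z\ge3t/4\}$ satisfies the required inclusions except at points with $|\tilde z_i-z_i|>t/4$. Only those points can need flipping.

*First bound.* List all points of $\{z\ge t\}$.

*Second bound.* We use Maurey's argument (Pisier, 1981) in greedy form. The vector $z=\sum_jz_jh_j$ lies in the convex hull of the atoms $\pm\|z\|_1h_j$. Hence we can successively choose atoms $y_m$ with

$$\Big\langle y_m-z,\sum_{i<m}(y_i-z)\Big\rangle\le0.$$

Since $\|y_m-z\|\le2\sqrt\tau\|z\|_1$, the average $\tilde z$ of $n$ such atoms satisfies $\|\tilde z-z\|^2\le4\tau\|z\|_1^2/n$. At most $64\tau\|z\|_1^2/(nt^2)$ points need flipping. Take $n=\lceil\sqrt\tau\|z\|_1/t\rceil$.

*Third bound.* Start from $\tilde z=0$. While some $j$ has $|z_j-\tilde z_j|>t/4$, add $\mathrm{sign}(z_j-\tilde z_j)\,t\,h_j/(4\tau)$ to $\tilde z$. Each step reduces $\|z-\tilde z\|^2$ by at least $t^2/(16\tau)$. So there are at most $16\tau\|z\|^2/t^2$ steps, and no point needs flipping.

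Use the construction with the smallest bound. It takes $O(r)$ steps. ∎

### A.1.4 PROOF OF PROPOSITION 4

Let the columns of $U$ be an orthonormal basis of $\mathcal V_S$. Write $u_i$ for its rows, and put $\Psi=\sum_{i\in A}u_iu_i^\top$. If $\Psi$ has an eigenvalue at most $\kappa$, its eigenvector gives a light $z$.

Otherwise, put $\phi_j=U\Psi^{-1}u_j$ for $j\in A$. Then

$$\|\phi_j\|\le\sqrt\tau/\kappa\le\rho/\eta,\qquad y=\sum_{j\in A}y_j\phi_j\quad\text{for all }y\in\mathcal V_S.\tag{6}$$

Define the polytope

$$Z=\Big\{y\in\mathcal V_S:\ y\ge0\text{ on }A,\ \sum_Ay_j=1\Big\}.$$

Some anchor has $\lambda_i>0$, because $\Psi\ne0$. Hence a positive multiple $z^*$ of $(\lambda_i\langle\theta,x_i\rangle)_i$ belongs to $Z$.

Start with $Z'=Z$ and iterate as follows. Let $z$ minimize $\|z\|_A^2:=\sum_Az_j^2$ over $Z'$, and put $B=\{z>0\}$. Query the restrictions $1_B\phi_j$ and form the linear functions

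$$\Lambda_l(y)=\sum_{j\in A}y_j\,\alpha_l(1_B\phi_j).$$

By (2) and (6), simultaneously for all $y\in Z$,

$$\Big|\Lambda_0(y)-\Big\langle f+\sum_l\omega_lc_l,1_By\Big\rangle\Big|\le3W\rho,\qquad|\Lambda_l(y)-\langle c_l,1_By\rangle|\le\rho\quad(l\ge1).$$

Use linear programming to check whether $|\Lambda_l(y)|>2\rho$ for some $l\ge1$ and $y\in Z$. If so, $\langle c,|y|\rangle\ge\rho$, and we return $y$ as mixed.

If not, then $|\langle c_l,1_By\rangle|\le3\rho$ throughout $Z$. With $\rho'=3(J+1)W\rho$, it follows that

$$|\Lambda_0(y)-\langle f,1_By\rangle|\le\rho'\qquad(y\in Z).$$

If $\Lambda_0(z)\le2\rho'$, then $\langle f,z_+\rangle\le3\rho'$, and we return $z$ as pure. Otherwise, add the constraint $\Lambda_0(y)\le\rho'$ to $Z'$. The point $z^*$ remains feasible because $\langle f,1_Bz^*\rangle\le0$.

It remains to count iterations. Each coefficient of $\Lambda_0$ has absolute value at most $W\rho(3+\sqrt r)$, so the coefficient vector has norm at most $2r\rho'$. The next minimizer $z'$ has $\Lambda_0(z)-\Lambda_0(z')>\rho'$. By optimality of $z$,

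$$\|z'\|_A^2\ge\|z\|_A^2+\|z'-z\|_A^2\ge\|z\|_A^2+\frac1{4r^2}.$$

Since $\|y\|_A\le1$ on $Z$, there are at most $4r^2+1$ iterations. Each makes at most $r$ calls. ∎

### A.1.5 PROOF OF PROPOSITION 5

Proposition 4 applies because $\eta\sqrt\tau/\kappa\le32\sqrt2\,\eta\sqrt{dr}/\mu\le\rho$. Each round removes a point with $|z_i|=1$, so a pass has at most $r$ rounds.

Put $B=B^+\cup B^-$. The sets $B$ within a pass are disjoint, and

$$\sum_{\text{rounds}}\frac{|B|}{\sqrt{|S|}}\le\sum_{k=1}^r\frac1{\sqrt k}\le2\sqrt r.\tag{7}$$

Condition on the start of a pass. The expectations for a single round below are over its threshold $t$, given the past.

*Light rounds.* Here $z_i^2\le\Pr(i\in B)\le4z_i^2$, so $\mathbb E|A\cap B|\le4\kappa\,\mathbb E|B|$. By (7), these rounds remove at most $\mu/4$ anchors in expectation.

*Mixed rounds.* Here $|z_i|\le\Pr(i\in B)\le2|z_i|$, so $\mathbb E|A\cap B|\le(2/\rho)\,\mathbb E\langle c,1_B\rangle$. These rounds remove at most $2\Gamma/\rho=\mu/23$ anchors in expectation.

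*Pure rounds.* The set $B^-$ contains no anchor, so every removed anchor enters $H$. Also,

$$\mathbb E\langle f,1_{B^+}\rangle\le2\langle f,z_+\rangle\le18(J+1)W\rho\,\mathbb E|A\cap B^+|.$$

The pass therefore increases $\langle f,1_H\rangle$ by at most $18(J+1)W\rho\mu\le C(J+1)W\Gamma$ in expectation.

*Code length.* For $b\ge1$, we have $\int_0^1\min\{r,b/x\}\,dx\le b(1+\log r)$. Use $b=\tau\|z\|^2$ in light rounds and $b=\sqrt\tau\|z\|_1$ in the others. In both cases $b\le\sqrt\tau\,\mathbb E|B|$. By Proposition 3 and (7), a pass uses at most $C\sqrt{dr}\log N$ words in expectation.

Recording the type of each round and the codes of $B^\pm$ lets a decoder reconstruct $S$, $\Pi$ and $H$ round by round. The decoder does not need the anchors.

Each pass at least halves the expected number of uncovered anchors. Item 1 therefore fails with probability at most $1/6$. There are $O(\log N)$ passes, so by Markov's inequality items 2 and 3 each fail with probability at most $1/6$ for suitable constants. ∎

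### A.1.6 PROOF OF PROPOSITION 6

We may assume $N\ge W^2K^3d$, since otherwise the bound is trivial. The number $M$ of queries is then bounded by a fixed polynomial in $N$, so $\eta=O(\log^{3/2}N)$. Write $r_j=|R_j|$ and note that $\sum_j\sqrt{dr_j}\le\sqrt{KdN}$.

**[1] Classes below $K$.** We use the compression argument of Littlestone & Warmuth (1986). Condition on all $(X_i,Y_i)$. Each point with $Y_i<K$ is independently an anchor with probability at least

$$\pi=\frac1{(L+1)(1+W)}.$$

Consider a fixed family $\mathcal F$ of labelings of the pool. By a union bound, with probability at least $1-1/N$, every member that is correct on all anchors misclassifies at most

$$\pi^{-1}\log(N|\mathcal F|)\tag{8}$$

points with $Y_i<K$.

The program defining $g$ is feasible by separability. By the optimality conditions and Carathéodory's theorem, its solution is determined by at most $Kd$ constraints. Thus $g$ belongs to a fixed family of size at most $(NK+1)^{Kd}$. By (8), it misclassifies at most

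$$\nu=\pi^{-1}\big(Kd\log(NK+1)+\log N\big)\le CWKd\log^2N$$

points with $Y_i<K$. We run COVER on $R_j$ with $\Gamma_j=\max\{\eta\sqrt{dr_j},\nu\}$.

Suppose every nonempty region retains a run. The final labeling is then correct on all anchors. It is determined by $g$ and at most $C\sqrt{KdN}\log^2N$ words. Applying (8) again, its number $E_0$ of mistakes on points with $Y_i<K$ satisfies

$$E_0\le\nu+CW\sqrt{KdN}\log^4N.\tag{9}$$

**[2] Validity of the oracle.** Fix $j$. The anchors in $R_j$ all have label $j$. Let $f$ indicate the points of $D\cap R_j$ in class $K$, and take $\theta=\theta_j-\theta_K$. For $l<K$, let $c_l$ indicate the source points of $G_L\cap R_j$ in class $l$. The vectors with $l\ne j$ serve as the stray points, with $\omega_l=w_l$. Their total mass is at most $\nu$, and $J=K-2$.

With $\xi$ as in A.1.2, the following identity holds on $R_j$:

$$1_D=f+\sum_{l<K}w_lc_l+\xi.$$

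Choose a grid value with $|\hat w-w_j|\le1/N$. With probability at least $1-2/N$, Proposition 1 and (5) hold for all queries. For this grid value they give

$$\Big|\beta_0(\phi)-\hat w\beta_j(\phi)-\Big\langle f+\sum_{l\ne j}w_lc_l,\phi\Big\rangle\Big|\le\big(\eta+W\eta+Wa+N^{-1/2}\big)\|\phi\|\le3W\eta\|\phi\|.$$

The other inequalities in (2) follow directly from Proposition 1.

To apply Proposition 5 without conditioning on this event, replace any invalid answer in these runs by the exact value. This changes nothing on the event. Each repetition then succeeds with conditional probability at least $1/2$. Hence, except with a further probability $1/N$, every nonempty region retains a run $H_j^*$ with

$$\langle f,1_{H_j^*}\rangle\le CKW\Gamma_j\log N.\tag{10}$$

**[3] Class $K$.** The selection rule gives $|D\cap H_j|\le|D\cap H_j^*|+2\eta\sqrt{r_j}$. Consequently,

$$\langle f,1_{H_j}\rangle\le\langle f,1_{H_j^*}\rangle+|\{i\in R_j\setminus H_j:Y_i<K\}|+2\eta\sqrt{r_j}.$$

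The middle terms sum to at most $E_0$. Combining this with (9) and (10), with probability at least $1-5/N$ the number of mistakes on $D$ is at most

$$CW\sqrt{K^3dN}\log^4N+CW^2K^3d\log^3N\le CW\sqrt{K^3dN}\log^4N.$$

The failure event adds at most $5$ to the expected number of mistakes.

**[4] A new target point.** Inserting a new point in a random slot produces exactly the law of the pool conditioned on that slot belonging to $D$. This event has probability $1/(2L+2)$. The error probability at the new point is therefore $(2L+2)/N$ times the expected number of mistakes on $D$. This proves the first bound.

**[5] Known weights.** Now assume only $N\ge W^2Kd$. Use the records of Proposition 2, and obtain $\alpha_0(\phi)$ by placing $\phi$ in column $K$. Then (2) holds with $J=0$, and we may take $\Gamma_j=\eta\sqrt{dr_j}$. No grid is needed. Select the retained run with the smallest $\alpha_0(1_H)$, which costs at most $4W\eta\sqrt{r_j}$.

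The mistakes on class $K$ now total at most $CW\eta\sqrt{KdN}\log N$. Parts [1] and [4] are unchanged, and they give the second bound. ∎

### A.1.7 PROOF OF PROPOSITION 7

Put $J=K-1$. Under $Q$, let $X=(x,j,j^2,1)$. Here $j$ is uniform on $\{1,\dots,J\}$, and $x$ is independently uniform among the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries.

Draw $v_1,\dots,v_J$ independently and uniformly from $\{\pm1\}^d$. Set $Y=K$ if $\langle v_j,x\rangle=k$, and $Y=j$ otherwise. These labels are realized by score $0$ for class $K$ and the linear scores

$$k-\tfrac12-\langle v_l,x\rangle-(2k+1)(j-l)^2\qquad(l<K).$$

Let $P=Q(\cdot\mid Y\ne K)$. Then $q(K)=\varepsilon$ and $w_l=1-\varepsilon$ for $l<K$.

A source query can be written as a function $\phi(X)\in[0,1]$, because $Y=j$ under $P$. Put $b=\mathbb E_Q\phi$, which does not depend on $v$, and $F(v)=\mathbb E_Q[\phi\mid Y=K]-b$. For fixed $j$ and support $I$, expand $\phi=\sum_{S\subseteq I}\hat\phi_{j,I}(S)x^S$. Then

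$$F(v)=\frac1J\sum_j\sum_{S\ne\emptyset}\mathbb E_I\big[1_{S\subseteq I}\,\hat\phi_{j,I}(S)\big]\,v_j^S.$$

Hypercontractivity on the Boolean cube states that $\|F\|_u^2\le\sum_S(u-1)^{|S|}\hat F(S)^2$ (O'Donnell, 2014). Combine it with Cauchy–Schwarz, the bound $\Pr(S\subseteq I)\le(k/d)^{|S|}$, and Parseval's identity. This gives

$$\|F\|_u^2\le\frac{uk}{Jd}\mathrm{Var}_Q\phi\le\frac{uk}{Jd}\,b(1-b).$$

By Markov's inequality, except with probability $e^{-u}$,

$$F(v)^2\le\frac{e^2uk}{Jd}\,b(1-b).\tag{11}$$

Let $m=\mathbb E_P\phi$. We have $|m-b|=\varepsilon|F|/(1-\varepsilon)\le2\varepsilon|F|$. Under (11), the bound on $n$ gives

$$|m-b|^2\le\frac{b(1-b)}{2n}\le\frac{m(1-m)+|m-b|}{2n}.$$

Hence $b$ is a valid answer of $\mathrm{VSTAT}(n)$.

Fix the algorithm's random bits and answer every query with $b$. Its queries, and the set $B$ on which it predicts $K$, are then independent of $v$. With probability at least $3/4$, (11) holds for all the queries and for $1_B$. In that case all answers are valid, and $d\ge30uk$ gives $|F|\le1/4$ for $1_B$. The target error is then at least

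$$Q(B)+\varepsilon-2\varepsilon\big(Q(B)+F\big)\ge\varepsilon/2.$$

Averaging over the random bits yields a fixed $v$ with the claimed property. ∎
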